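# Optimal Convergence Rates for Moment Closures of Nonstationary Many-Server Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately $N$ ordinary differential equations can reproduce the mean of a nonstationary Erlang-A queue, uniformly in its size. The queue starts from a Poisson law with mean $n$ and runs over a fixed horizon. Its service rate is one and its abandonment rate is different from one. The arrival rate and the staffing level vary freely within $\sqrt n$ of $n$, and errors are worst-case over these schedules, in units of $\sqrt n$. For $N$ up to a small multiple of $\sqrt n$, every locally Lipschitz closure has error at least of order $N^{-5}$, both for the mean and for the expected number waiting. In the same range, every expansion in $N$ prescribed functions has error at least of order $N^{-9/2}$ for the expected number waiting. We construct a nonlinear closure and a linear closure that attain these two rates up to logarithmic factors, for all $n$.

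**Keywords:** Multi-server queues, abandonment, time-varying rates, moment closure, Poisson-Charlier polynomials, lower bounds, quantile summaries.

## 1 Introduction

Many-server queues with time-varying demand and staffing are standard models of call centers and hospitals. Their forward equations are large, while a planner usually needs only a few expectations. The equations for those expectations are not closed, because the departure rate has a kink at the number of servers.

One response is to pass to a fluid or diffusion limit, as in Halfin and Whitt [6] and Mandelbaum et al. [10]. Daw and Pender [3] compare fluid approximations with the true Erlang-A moments. Another response is a *closure approximation*, a small system of differential equations driven by the same rates as the queue. Examples are given by Rothkopf and Oren [19], Massey and Pender [12], and Pender [17].

Engblom and Pender [5] expand the state probabilities $p$ in $N$ Poisson-Charlier functions with parameter $a$. For the orthogonal projection they bound the error in $E f(Q)$ by
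$$C(a/N)^{m/2}\,\|f\|_{l^2(w)}\,\|p\|_{h^m(w^{-1})}$$
for every $m$, where $w$ is the Poisson weight and $h^m$ is a discrete Sobolev space. For a fixed, sufficiently regular law, this decays faster than any power of $N$. They also observe numerically that the accuracy is insensitive to the size $n$ of the queue. Their estimate does not explain this observation, since for the natural choice $a\approx n$ its prefactor is small only when $N>n$. We ask how fast a closure can converge if the estimate must be uniform in size.

The closest optimality result we know is that of Naghnaeian and Del Vecchio [14]. They find the best way to estimate the next moment from the lower ones when the law on a finite state space is arbitrary, and show that an affine rule is optimal. That does not limit closures that store other variables or exploit the dynamics. Bal et al. [2] prove convergence rates for several closures of smooth diffusions on a torus. In model reduction, Kolmogorov widths limit approximation by linear subspaces; see Hesthaven et al. [8] and, for upper estimates on reachable sets, Zuyev et al. [21]. We know of no earlier lower bound that covers all closures of a queue, and of no earlier determination of the optimal rate.

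Several of our tools are borrowed. The use of the Borsuk-Ulam theorem against nonlinear approximation follows DeVore et al. [4], and our odd map is the one in Pinkus's proof of the Hobby-Rice theorem [18]. The rank argument is standard; see Alon [1]. A half-power gap between linear and nonlinear approximation is classical for Sobolev balls [4, 9]. Our constructions adapt the tree summaries of Shrivastava et al. [20] and Hershberger et al. [7], and the incoherent sketches of Nelson et al. [15]. Feeding approximate high modes back into a Galerkin system is the idea of nonlinear Galerkin methods [11].

### Contributions to Literature

For the model and the worst-case error defined in Section 2, we prove the following.

- For $N$ up to a small multiple of $\sqrt n$, no closure of dimension $N$ has error below order $N^{-5}$, whatever its variables represent. Spectral convergence therefore cannot be uniform in both size and schedule.
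- In the same range, no expansion in prescribed functions estimates the number waiting better than order $N^{-9/2}$. A single staffing change forces this.
- Both exponents are attained up to logarithms. For the number waiting, nonlinear closures thus have a strictly better uniform rate than spectral methods in any prescribed basis.

### Organization of Paper

Section 2 defines the model and states the main theorem. Section 3 proves the lower bounds, including a version with constant staffing. Section 4 constructs the matching closures, and Section 5 concludes. The Appendix proves four estimates for the forward equation.

## 2 Nonstationary Erlang-A Model

Fix a horizon $T>0$ and an abandonment rate $\beta\ge0$ with $\kappa:=\beta-1\ne0$. The service rate is one. Throughout, $C$ and $\gamma$ denote large and small positive constants that depend only on $\beta$ and $T$ and may change from line to line.

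A *schedule* is a right-continuous pair $(\lambda(t),c(t))$, where $\lambda$ is piecewise continuous and $c$ is integer valued with finitely many changes. The queue $Q$ has birth rate $\lambda$ and death rate
$$Q\wedge c+\beta(Q-c)^+=Q+\kappa(Q-c)^+ .$$
We let $Q(0)$ be Poisson with integer mean $n\ge1$. A schedule is *admissible* if
$$|\lambda(t)-n|\le\sqrt n,\qquad |c(t)-n|\le\sqrt n,\qquad 0\le t\le T .$$
The mean satisfies
$$\frac{d}{dt}E[Q]=\lambda-E[Q]-\kappa\,E[(Q-c)^+]. \tag{2.1}$$
The expected number waiting, $E[(Q-c)^+]$, is the term that a closure must supply. In the excluded case $\beta=1$, equation (2.1) is already closed.

**Definition 2.1.** A *closure of dimension $N$* is a system
$$\dot z=F(t,z,\lambda(t),c(t)),\qquad z(0)=z_0,\qquad y=G(t,z,\lambda(t),c(t))$$
on an open subset of $\mathbf R^N$, whose solution exists on $[0,T]$ for every schedule considered. For each $c$, the maps $F$ and $G$ are measurable in $t$, and are bounded and Lipschitz in $(z,\lambda)$ on compact sets, uniformly in $t$. The closure is of *expansion type* if $G$ is linear in $z$, and is *linear* if $F$ is linear in $z$ as well. Its *error for the mean* is
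$$\sup\ n^{-1/2}\,|y(t)-E[Q(t)]|,$$
taken over admissible schedules and $t\le T$. Its *error for the number waiting* is defined in the same way with $E[(Q(t)-c(t))^+]$.

The data $F,G,z_0$ may depend on $n,\beta,T$, and the Lipschitz constants are unrestricted. The variables may be moments, cumulants, spectral coefficients or parameters of an adaptive basis.

**Theorem 2.2.**

1. *If $1\le N\le\gamma\sqrt n$, every closure of dimension $N$ has error at least $\gamma N^{-5}$, for the mean and for the number waiting. This holds already on schedules with $\lambda\equiv n$ and at most $CN^7$ staffing changes. For the mean, it holds at $t=T$.*
2. *If $1\le N\le\gamma\sqrt n$, every closure of expansion type and dimension $N$ has error at least $\gamma N^{-9/2}$ for the number waiting. This holds already on schedules with $\lambda\equiv n$ and at most one staffing change.*
3. *For all $n\ge1$ and $N\ge2$, and for either quantity, there is a closure of dimension at most $N$ with error at most $CN^{-5}(\log N)^C$. There is also a linear closure of dimension at most $N$ with error at most $CN^{-9/2}(\log N)^C$.*

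## 3 Lower Bounds for Moment Closures

### 3.1 Motivation

We first explain the exponents informally. On the diffusion scale, the kink in the death rate puts a jump in the second derivative of the density. The expected excess over a level therefore has a jump in its fourth derivative. At resolution $h$, this is a feature of size $h^4$.

A linear space of dimension about $1/h$ cannot represent all positions of this feature with relative error much below $h^{1/2}$. This gives $h^{9/2}$. A nonlinear closure can store the position. However, a schedule that divides its time among $1/h$ staffing levels creates $1/h$ independent features of size $h^5$, and these cannot all be stored.

Such features last only for a time $h^2$, so forgetting them once changes the mean by only $h^7$. We will force the closure to forget them about $h^{-2}$ times, with all the resulting errors of the same sign.

### 3.2 Periodic sequence spaces

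Put $\delta=n^{-1/2}$ and
$$X=\delta(Q-n),\qquad u=\delta(\lambda-n),\qquad v=\delta(c-n).$$
Let $D^\pm f(x)=\pm(f(x\pm\delta)-f(x))/\delta$ and $\Delta=D^+D^-$. The generator of $X$ is exactly
$$\Delta+uD^+-\big(x+\kappa(x-v)^+\big)D^- .$$

**Lemma 3.1.** *For all $n$ and all admissible schedules, $E\cosh X(t)\le C$ and $P(\sup_{t\le T}|X(t)|\ge r)\le Ce^{-r}$.*

This lemma and the next three are proved in the Appendix.

Let $M\le\sqrt n$ be an integer exceeding a sufficiently large constant. We write $A\lesssim B$, or $A=\tilde O(B)$, when $|A|\le C(\log M)^CB$. Choose $R\in\delta\mathbf Z$ with $30\log M\le R\le30\log M+1$. We work on the discrete circle $\delta\mathbf Z/2R\mathbf Z$, represented in $[-R,R)$, with inner product $\langle f,g\rangle=\delta\sum_xf(x)g(x)$ and the corresponding norms $\|\cdot\|_q$.

For $\xi\in(\pi/R)\mathbf Z$ modulo $2\pi/\delta$, represented with $|\xi|\le\pi/\delta$, define
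$$\hat f(\xi)=\delta\sum_xf(x)e^{-i\xi x},\qquad [f]_k=\max_\xi\,(1+|\xi|)^k|\hat f(\xi)| .$$
Then $f=(2R)^{-1}\sum_\xi\hat f(\xi)e^{i\xi x}$. Write $\partial(\xi)$ for the symbol of $D^+$. The symbol of $-\Delta$ is $\omega=|\partial|^2$, which increases with $|\xi|$ and satisfies $0.4\,\xi^2\le\omega\le\xi^2$. For $0\le k\le2$,
$$\frac1{2R}\sum_\zeta(1+|\xi-\zeta|)^{-2}(1+|\zeta|)^{-k}\le C(1+|\xi|)^{-k},\qquad\text{so}\qquad[fg]_k\le C[f]_2[g]_k. \tag{3.1}$$
To see this, split the sum according to whether $1+|\zeta|\ge(1+|\xi|)/2$.

Fix a smooth $\chi$ that equals one on $[-\frac12,\frac12]$ and is supported in $[-\frac34,\frac34]$. For lattice points $v\in[-1,1]$, set
$$\phi(x)=\chi(x/R)\,x,\qquad\phi_v(x)=\chi(x/R)(x-v)^+,\qquad d_v=\phi+\kappa\phi_v .$$
Smoothness away from $v$ and summation by parts give
$$[\phi]_4\lesssim1,\qquad\Delta\phi_v=\delta^{-1}\mathbf 1_{\{v\}}+r_v,\qquad[r_v]_1+\|r_v\|_1\lesssim1. \tag{3.2}$$

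A schedule has drift $d=d_{v(t)}$. We also use *mixed schedules*, with drift $d=\int d_v\,\nu_t(dv)$, where $\nu_t$ is a piecewise constant probability measure on the admissible levels. In both cases,
$$|d(x)|\le C(1+|x|),\qquad\|D^+d\|_\infty\le C,\qquad[d]_2+\|\Delta d\|_1\lesssim1. \tag{3.3}$$
Since $\delta\le1/M$, we may assume $\delta(1+\|d\|_\infty)\le\frac12$.

Consider the chain on the circle with upward rate $n+\sqrt n\,u$ and downward rate $n+\sqrt n\,d$, started from $X(0)$ modulo $2R$. Its *density* $p$, the probability mass divided by $\delta$, solves
$$\dot p=\Delta p+Bp,\qquad Bp=-uD^-p+D^+(dp),\qquad|\hat p(0,\xi)|=e^{-\omega/2}. \tag{3.4}$$
For an unmixed schedule, this chain can be coupled to agree with $X$ until $|X|\ge R/2$. Lemma 3.1 and the Cauchy-Schwarz inequality then give
$$|\langle p,\phi\rangle-EX|+|\langle p,\phi_v\rangle-E(X-v)^+|\le CRe^{-R/4}\le CM^{-6}. \tag{3.5}$$

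Let $f$ solve the backward equation $-\dot f=\Delta f+B^*f$ with $f(T)=\phi$, where $B^*=uD^+-dD^-$. Its *gradient* $w=D^-f$ satisfies
$$-\dot w=\Delta w+uD^+w-D^-(dw).$$
Reversing time and reflecting $x\mapsto-x$ turns this into the equation in (3.4), with drift $d(-x)$. Conditions (3.3) are invariant under reflection, so the next two lemmas also apply to gradients.

Let $S$ be the Fourier projection onto $|\xi|\le M$, and let $\Pi$ be either $S$ or the identity.

**Lemma 3.2.** *Assume (3.3). If $q=\Pi q$ solves $\dot q=\Delta q+\Pi(Bq+D^+\psi_1+\psi_2)$, or the same equation with $B^*$, then for $0\le s\le t\le T$,*
$$\|q(t)\|_2^2\le C\Big(\|q(s)\|_2^2+\int_s^t\big(\|\psi_1\|_2^2+\|\psi_2\|_2^2\big)\Big).$$

**Lemma 3.3.** *Assume (3.3), and let $q=\Pi q$ solve $\dot q=\Delta q+\Pi Bq$ on $[0,T]$.*

*(a) If $[q(0)]_3\lesssim1$, then $[q(t)]_3\lesssim1$ for all $t$.*

*(b) If $[q(0)]_1\lesssim1$, then $\int_0^T|\hat q(t,\xi)|\,dt\lesssim(1+|\xi|)^{-3}$ and $[q(T/2)]_2\lesssim1$.*

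**Lemma 3.4.** *For every mixed schedule and all times, $|p|,|w|\le C$ everywhere, and $p,w\ge\gamma$ on $[-1,1]$.*

By Lemma 3.3(a), (3.1) and the equations, every density or gradient $q$ satisfies
$$[q]_3+\|D^+q\|_\infty+\|\dot q\|_2\lesssim1. \tag{3.6}$$
If two mixed schedules have the same $u$ and have drifts $d^1,d^2$, then subtracting their equations and using Lemma 3.2 gives
$$\|p^1-p^2\|_2+\|w^1-w^2\|_2\lesssim\sup_t\|d^1-d^2\|_\infty . \tag{3.7}$$

### 3.3 Arbitrary closures

In this subsection and the next, $u=0$ and $M=M_0N$, where $M_0$ is a large integer constant chosen last. The hypothesis $N\le\gamma\sqrt n$ ensures $M\le\sqrt n$. Choose $h\in\delta\mathbf Z\cap[1/M,2/M]$ and put
$$J=\lfloor M/10\rfloor\ge2N,\qquad x_j=4jh\quad(1\le j\le J).$$
All the intervals $[x_j-4h,x_j+4h]$ lie in $[0,1]$.

*Proof of Theorem 2.2(1).* We build two schedules that leave the closure in the same state but have different means.

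**Step 1: the perturbations.** Let $\nu^0$ be uniform on the $4J$ points $x_j+\{-2h,-h,0,h\}$. Let $d^0,f^0,w^0$ be its drift, backward solution and gradient. Set $H(x)=(h-|x|)^+$, and for $\sigma\in[-1,1]^J$ define
$$b_\sigma(x)=\frac{\kappa}{8J}\sum_j\sigma_jH(x-x_j),\qquad\tilde b_\sigma(x)=b_\sigma(x+h).$$
Adding the masses $\sigma_j(1,-2,1)/(8J)$ to $\nu^0$ at $(x_j-h,x_j,x_j+h)$ gives a probability measure with drift $d^0+b_\sigma$. Adding them at $(x_j-2h,x_j-h,x_j)$ instead gives drift $d^0+\tilde b_\sigma$.

We have $|b_\sigma|\le Ch^2$ and $|D^+b_\sigma|\le Ch$. The product $\tilde b_\sigma D^+b_\sigma$ equals $(\kappa\sigma_j/8J)^2(x_j-x)$ on $[x_j-h,x_j)$ and vanishes outside these intervals. Hence it is nonnegative, and
$$\langle\tilde b_\sigma,D^+b_\sigma\rangle\ge\gamma h^3\qquad\text{if }\ \textstyle\sum_j\sigma_j^2\ge J/2. \tag{3.8}$$

Let $\theta\in(0,1)$ be a small constant. Divide $[0,T]$ into rounds, each made of two phases of a common length $\tau\in[\theta h^2/2,\theta h^2]$. In each phase we use one of the measures above. To *realize* it by an admissible schedule, divide the phase into $M^4$ equal cycles. In each cycle, visit the $4J$ levels in a fixed order, for times proportional to their masses. We run the closure on the realized schedules and, until Step 5, run the queue on the mixed ones.

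**Step 2: one round.** Suppose two schedules have been built up to the start $t_0$ of a round and leave the closure in the same state. Let $p^1,p^2$ be their mixed densities at $t_0$, and put $t_1=t_0+\tau$, $t_2=t_0+2\tau$.

For $a$ in the unit sphere of $\mathbf R^{N+1}$, cut $[0,J]$ into consecutive intervals of lengths $Ja_0^2,\dots,Ja_N^2$. Consider the function equal to $\operatorname{sgn}a_i$ on the $i$th interval, and let $\sigma_j(a)$ be its integral over $[j-1,j]$. The map $a\mapsto\sigma(a)$ is continuous and odd, and all but at most $N$ of its coordinates are $\pm1$.

Realize $d^0+b_{\sigma(a)}$ in the first phase. The switching times depend continuously on $a$. By Gronwall's inequality, so does the closure state at $t_1$. The Borsuk-Ulam theorem therefore gives a $\sigma$ with $\sum\sigma_j^2\ge J-N\ge J/2$ for which $d^0+b_\sigma$ and $d^0-b_\sigma$ lead to the same closure state. Write $b=b_\sigma$ and $\tilde b=\tilde b_\sigma$.

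For signs $r,r'\in\{\pm1\}$, continue as follows. In the first phase, the first schedule uses $d^0+rb$ and the second uses $d^0-rb$. In the second phase, both use $d^0+r'\tilde b$. For all four choices, the two closure states agree at $t_2$.

We choose the signs to increase the potential
$$\Phi(t)=\langle p^1(t)-p^2(t),f^0(t)\rangle .$$
Let $U_\pm$ and $V_\pm$ be the forward propagators over the two phases. The four possible values of $\Phi(t_2)$ are
$$\Phi_{rr'}=\langle V_{r'}(U_rp^1-U_{-r}p^2),f^0(t_2)\rangle .$$
Their maximum is at least $\bar\Phi+|\Gamma|$, where $\bar\Phi=\frac14\sum\Phi_{rr'}$ and
$$\Gamma=\frac14\sum rr'\,\Phi_{rr'}=\frac14\big\langle(V_+-V_-)(U_+-U_-)(p^1+p^2),f^0(t_2)\big\rangle .$$

**Step 3: the average hardly changes.** Let $b^{rr'}$ equal $rb$ in the first phase, $r'\tilde b$ in the second, and zero at other times. Let $f^{rr'},w^{rr'}$ correspond to the drift $d^0+b^{rr'}$. Then
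$$\bar\Phi-\Phi(t_0)=\langle p^1-p^2,g(t_0)\rangle,\qquad g=\frac14\sum f^{rr'}-f^0 .$$
The function $g$ vanishes at $t_2$ and solves the backward equation with drift $d^0$ and source
$$-\frac14\sum b^{rr'}w^{rr'}=-\frac14\sum b^{rr'}(w^{rr'}-w^0).$$
The equality holds because $\sum b^{rr'}=0$. By (3.7), the source has $L^2$ norm $\tilde O(h^4)$. Duhamel's formula and Lemma 3.2 give $\|g(t_0)\|_2\lesssim\tau h^4$. Also $\|p^1-p^2\|_2\lesssim h^2$ by (3.7). Thus
$$|\bar\Phi-\Phi(t_0)|\lesssim\tau h^6. \tag{3.9}$$

**Step 4: the cross term is large.** Apply Duhamel's formula to both differences in $\Gamma$ and sum by parts. This gives
$$\Gamma=-\int_{t_1}^{t_2}\!\!\int_{t_0}^{t_1}\big\langle D^+(b\bar p_s),\,P(t,s)^*(\tilde bw_t)\big\rangle\,ds\,dt,$$
where
$$\bar p_s=U_-(s,t_0)(p^1+p^2),\qquad w_t=D^-V_-(t_2,t)^*f^0(t_2),\qquad P(t,s)=V_+(t,t_1)U_+(t_1,s).$$
Here $\bar p_s$ is a sum of two densities and $w_t$ is a gradient, all for mixed schedules. Lemma 3.4 and (3.6) therefore give
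$$\|D^+(b\bar p_s)\|_2+\|D^+(\tilde bw_t)\|_2\le Ch .$$

Fix $t$ and put $\psi=\tilde bw_t$. As a function of $s$, the difference $P(t,s)^*\psi-\psi$ vanishes at $s=t$ and solves a backward equation with source $D^+(D^-\psi)+B^*\psi$. Since $\psi$ is supported in $[0,1]$, we have $\|B^*\psi\|_2\le Ch$. Lemma 3.2 yields
$$\|P(t,s)^*\psi-\psi\|_2\le C\sqrt\tau\,h\le C\sqrt\theta\,h^2 .$$
Next, $D^+(b\bar p_s)=\bar p_sD^+b+b(\cdot+\delta)D^+\bar p_s$. The integrand is therefore at least
$$\langle\bar p_sw_t,\tilde bD^+b\rangle-C\sqrt\theta\,h^3-\tilde O(h^4).$$
Since $\tilde bD^+b\ge0$, the first term is at least $\gamma h^3$ by Lemma 3.4 and (3.8). Fix $\theta$ small and then take $M_0$ large. We obtain
$$|\Gamma|\ge\gamma\tau^2h^3\ge\gamma\tau h^5. \tag{3.10}$$

**Step 5: conclusion.** By (3.9) and (3.10), for large $M_0$ the best signs increase $\Phi$ by at least $\gamma\tau h^5$ in every round. There are $T/(2\tau)$ rounds and $\Phi(0)=0$, so
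$$\langle p^1(T)-p^2(T),\phi\rangle\ge\gamma h^5 .$$

Now let $p,w,d$ belong to one of the two mixed schedules, and let $p^{\rm re}$ be the density under its realization $v(t)$. Differentiating $\langle p^{\rm re},f\rangle$ gives
$$\langle p^{\rm re}(T)-p(T),\phi\rangle=-\int_0^T\langle d_{v(t)}-d,\,p^{\rm re}w\rangle\,dt .$$
The first factor integrates to zero over each cycle, and $\|\partial_t(p^{\rm re}w)\|_1\lesssim1$ by (3.6). The integral is thus $\tilde O(\tau M^{-4})=\tilde O(h^6)$.

By (3.5), the two realized schedules give values of $EX(T)$ that differ by at least $\gamma h^5$. They have the same closure state and the same inputs at $T$, hence the same output. The error on one of them is at least $\gamma N^{-5}$. Each has at most $C\tau^{-1}M^4J\le CN^7$ staffing changes.

Finally, suppose $y$ estimates the number waiting with error $\varepsilon$. Append the equation $\dot m=\lambda-m-\kappa y$ with $m(0)=n$. By (2.1), this is a closure of dimension $N+1$ with error at most $|\kappa|\varepsilon$ for the mean. Hence $\varepsilon\ge\gamma N^{-5}$. ∎

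### 3.4 Expansions in prescribed functions

*Proof of Theorem 2.2(2).* Let $p_i$ be the density at time $T/2$ under the constant staffing level $x_i$. Put $g_i(v)=\langle p_i,\phi_v\rangle$, so that $\Delta g_i=p_i$. On $(0,x_J+4h)$, the forward equation reads
$$\Delta^2g_i=\dot p_i-d(\cdot+\delta)D^+p_i-p_i-\kappa\mathbf 1_{\{x\ge x_i\}}p_i .$$

Because the coefficients are constant in time, $\dot p$ also solves the forward equation, with $[\dot p(0)]_1\lesssim1$. Lemma 3.3 gives $[\dot p_i]_2+[D^+p_i]_2+[p_i]_2\lesssim1$. Any function $q$ with $[q]_2\lesssim1$ varies by $\tilde O(h)$ over distance $8h$, because
$$\frac1{2R}\sum_\xi\min(1,h|\xi|)(1+|\xi|)^{-2}\le Ch\log M .$$
On $(x_j-4h,x_j+4h)$ we therefore have
$$\Delta^2g_i(x)=\text{constant}-\kappa p_i(x_j)\mathbf 1_{\{x\ge x_i\}}+\tilde O(h).$$

The centered second difference of a function $g$ with step $h$ at $v$ equals $\delta\sum_xH(x-v)\Delta g(x)$, and $\delta\sum H=h^2$. The centered fourth difference is thus $h^4$ times a weighted average of $\Delta^2g$ over $(v-2h,v+2h)$. Let $\mathcal D_jg$ be the fourth difference at $x_j+2h$ minus the one at $x_j-2h$. The absolute values of its coefficients sum to at most 32, and
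$$\mathcal D_jg_i=-\kappa p_i(x_i)h^4\,\mathbf 1_{\{i=j\}}+\tilde O(h^5). \tag{3.11}$$

Run the closure at level $x_i$ and switch to level $v$ at time $T/2$. Its output at that time, divided by $\sqrt n$, has the form $\tilde g_i(v)=a(v)\cdot z_i$ with $a(v),z_i\in\mathbf R^N$. The $J\times J$ matrix $(\mathcal D_j\tilde g_i)$ therefore has rank at most $N$.

Suppose the error is at most $\gamma_1h^{9/2}$, with $\gamma_1$ small and $M_0$ large. By (3.5), (3.11) and Lemma 3.4, we may divide each row by its diagonal entry. The result is a matrix $A$ with unit diagonal and all other entries at most $J^{-1/2}$ in modulus. Then
$$J^2=(\operatorname{tr}A)^2\le\operatorname{rank}(A)\sum_{i,j}A_{ij}^2\le N(2J-1),$$
which contradicts $J\ge2N$. ∎

*Remark.* The proof does not use the equation for $z$. It applies to any expansion in $N$ functions that do not depend on past staffing, however the coefficients are obtained. In particular, it applies to the exact Poisson-Charlier projection of [5] with any prescribed parameter.

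### 3.5 Constant staffing

The Erlang-A experiments in [5] hold $c$ fixed and vary $\lambda$ by a fixed fraction of $n$. For large $n$, arbitrary variation in that range already forces the $N^{-5}$ bound.

**Corollary 3.5.** *For each $N$ there are constants $A_N$ and $n_N$ with the following property. If $n\ge n_N$, every closure of dimension $N$ has error at least $\gamma N^{-5}$ for the mean over the schedules with $c\equiv n$ and $|\lambda-n|\le A_N\sqrt n$.*

*Proof.* Let $v$ be an admissible staffing path with at most $L=C(N+1)^7$ changes. For a large constant $K$, define
$$\dot{\bar v}=K(v-\bar v),\qquad\bar v(0)=0,\qquad u=-\dot{\bar v}-\bar v .$$
Then $|u|\le2K+1=:A_N$ and $\int_0^T|v-\bar v|\le2(L+1)/K$. Let $X$ have scaled inputs $(0,v)$, and let $X'$ have scaled inputs $(u,0)$.

Write $\Psi_v(\zeta)$ for the solution of $x(t)=\zeta(t)-\int_0^t(x+\kappa(x-v)^+)\,ds$. Dynkin's formula gives
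$$X=\Psi_v(\zeta),\qquad X'+\bar v=\Psi_{\bar v}(\zeta'),$$
where each of $\zeta,\zeta'$ is the initial value plus a martingale. These martingales have jumps of size $\delta$ and predictable quadratic variations tending to $2t$.

Along any sequence of such schedules with $n\to\infty$, the martingale central limit theorem (see [16]) shows that $\zeta$ and $\zeta'$ have the same limit in law. It is a standard normal variable plus an independent Brownian motion of variance $2t$. Their suprema are bounded in $L^2$, so they can be coupled with $E\sup|\zeta-\zeta'|\to0$. Gronwall's inequality gives
$$\limsup_{n\to\infty}\ \sup_v\,|EX(T)-EX'(T)-\bar v(T)|\le C(L+1)/K .$$

Take a closure for constant staffing, append the variable $\bar v$, feed it $\lambda=n+\sqrt n\,u$, and add $\sqrt n\,\bar v$ to its output. This is a closure of dimension $N+1$ for variable staffing. Choose $K$ so that $C(L+1)/K$ is less than half the bound in Theorem 2.2(1), and apply that theorem. ∎

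## 4 Explicit Closures Attaining the Bounds

Our closures resolve the frequencies up to $M$ by a Galerkin method. They reconstruct the higher frequencies from a compressed record of recent staffing levels.

### 4.1 Quantile summaries as differential equations

Consider a signal $(\alpha(t),i(t))$ with $i(t)\in\{1,\dots,2^k\}$, $k\ge1$, and $\int|\alpha|\le1$. Put $\mu_t(A)=\int_0^t\alpha(s)\mathbf 1_{\{i(s)\in A\}}\,ds$.

**Lemma 4.1.** *Let $0<\eta<1$. There is a system $\dot z=\alpha(t)F_{i(t)}(z)$, $z(0)=0$, with bounded Lipschitz fields $F_i$ and Lipschitz outputs $G_j$, such that*
$$|G_j(z(t))-\mu_t([1,j])|\le(k+1)^2\eta\qquad\text{for all }j,t.$$
*It can be chosen in either of two forms:*

*(a) of dimension $O(k/\eta^2)$, with $F_i$ constant and $G_j$ linear;*

*(b) of dimension $O(1/\eta)$, for signals with $\alpha\ge0$.*

*Proof.* (a) Assign a unit vector $e_I$ to each dyadic interval $I$, with $|e_I\cdot e_{I'}|\le\eta$ for $I\ne I'$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this in dimension $O(k/\eta^2)$. Set $F_i=\sum_{I\ni i}e_I$. Then $|e_I\cdot z-\mu_t(I)|\le(k+1)\eta$. Each $[1,j]$ is a disjoint union of at most $k$ dyadic intervals, and we add the corresponding estimates.

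(b) First give every dyadic interval $I$ a counter $y_I$, initially zero. Let $g(y)=\min\{1,(y/\eta-1)^+\}$. If $I_0\supset\dots\supset I_k$ are the dyadic intervals containing $i(t)$, set
$$\dot y_{I_l}=\alpha\,(1-g(y_{I_l}))\prod_{l'<l}g(y_{I_{l'}})\quad(l<k),\qquad\dot y_{I_k}=\alpha\prod_{l'<k}g(y_{I_{l'}}),$$
and hold the other counters fixed. This has the form $\dot y=\alpha Y_{i(t)}(y)$ with bounded Lipschitz fields $Y_i$.

The rates are nonnegative and sum to $\alpha$, so all incoming mass is assigned to intervals containing its location. A counter of a non-singleton interval never exceeds $2\eta$. At most $k$ dyadic intervals meet both $[1,j]$ and its complement. Hence $\sum_{I\subset[1,j]}y_I$ is within $2k\eta$ of $\mu_t([1,j])$.

A counter other than the root can be nonzero only if its parent exceeds $\eta$. The total mass is at most one, so $y$ always has at most $s=1+2\lceil1/\eta\rceil$ nonzero entries.

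Let $V$ be a Vandermonde matrix with $2s$ rows and distinct nodes, one for each counter. Any set of at most $2s$ of its columns is independent. Thus $V$ is injective on vectors with at most $s$ nonzero entries. Its inverse there is Lipschitz, because differences of such vectors have only finitely many possible supports. Extend this inverse coordinatewise to a Lipschitz map $\Theta$ on $\mathbf R^{2s}$, and set $F_i=VY_i\circ\Theta$. By uniqueness of solutions, $z=Vy$. Take $G_j(z)=\sum_{I\subset[1,j]}\Theta(z)_I$. ∎

### 4.2 The high frequencies

Let $M\le\sqrt n$ be a large power of two, and let $p$ solve (3.4) for an admissible schedule. Define $W=\Delta^{-1}(1-S)p$, with mean zero.

**Proposition 4.2.** *There is a closure of dimension $\tilde O(M)$ whose output is a function $\tilde W(t,\cdot)$ on the circle with $\|\tilde W-W\|_\infty\lesssim M^{-4}\eta$, where $\eta=M^{-1}$. There is a linear closure with the same properties for $\eta=M^{-1/2}$.*

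*Proof.* **Step 1: the density at the kink.** Solve $\dot\ell_0=\Delta\ell_0+SB\ell_0$ with $\ell_0(0)=Sp(0)$. This takes $O(MR)$ equations. The difference $Sp-\ell_0$ solves the same equation with zero initial value and source $SB(1-S)p$.

By (3.6), $\|(1-S)p\|_2\lesssim M^{-5/2}$. Since $Bq=D^+(dq-uq(\cdot-\delta))$, Lemma 3.2 gives
$$\|Sp-\ell_0\|_\infty\le C\sqrt M\,\|Sp-\ell_0\|_2\lesssim M^{-2}.$$
Also $\|(1-S)p\|_\infty\lesssim M^{-2}$. Let $\alpha(t)=\ell_0(t,v(t))$ in the linear construction, and take its positive part in the nonlinear one. In both cases,
$$|\alpha(t)-p(t,v(t))|\lesssim M^{-2},\qquad|\alpha|\le C. \tag{4.1}$$

**Step 2: the leading singularity.** The discrete product rule is
$$\Delta(dp)=p\,\Delta d+d\,\Delta p+D^+d\,D^+p+D^-d\,D^-p .$$
By (3.1), (3.2) and (3.6), this equals $\kappa p(v)\delta^{-1}\mathbf 1_{\{v\}}$ plus a function whose $[\cdot]_1$ norm is $\tilde O(1)$. For $|\xi|>M$, it follows that
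$$\widehat{Bp}=-\kappa\,\partial\,\omega^{-1}p(v)e^{-i\xi v}+\tilde O(|\xi|^{-2}).$$
Since $\hat W=-\hat p/\omega$ at these frequencies, Duhamel's formula gives
$$\hat W(t,\xi)=\frac{\kappa\,\partial}{\omega^2}\int_0^te^{-\omega(t-s)}\,p(s,v(s))\,e^{-i\xi v(s)}\,ds+\tilde O(|\xi|^{-6}). \tag{4.2}$$

The main term is $O(|\xi|^{-5})$. Summing over frequencies shows that each of the following changes costs $\tilde O(M^{-5})$ in the supremum norm:

- dropping the remainder in (4.2) and all frequencies above $M^2$;
- replacing $p(s,v(s))$ by $\alpha(s)$, using (4.1);
- rounding $v(s)$ to a point $v^\circ(s)$ within distance $M^{-2}$, taken from a fixed set of $O(M^2)$ lattice sites.

**Step 3: finitely many measures.** Split the remaining frequencies into bands $\Lambda<|\xi|\le2\Lambda$, with $\Lambda=M,2M,\dots,M^2/2$. Fix a band and put $\tau=\Lambda^{-2}$, so that $0.4\le\omega\tau\le4$. Divide time into windows $I_m=[m\tau,(m+1)\tau)$. For $s\in I_m$ with $s\le t$,
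$$e^{-\omega(t-s)}=e^{-\omega(t-m\tau)}\sum_{r\ge0}\frac{(\omega\tau)^r}{r!}\Big(\frac s\tau-m\Big)^r .$$

Let $L=\lceil C\log M\rceil$. Keep only the terms $r\le L$, and only the current window and the $L$ preceding it. For $C$ large, the resulting error in the supremum norm is at most a constant times
$$\Lambda^{-4}\Big(e^{-0.4L}+(L+1)\sum_{r>L}\frac{4^r}{r!}\Big)\le M^{-5}.$$
What remains of the band is a sum of at most $(L+1)^2$ convolutions $K_{m,r}*\mu_{m,r}$, where
$$\mu_{m,r}(A)=\int_{I_m\cap[0,t]}\alpha(s)\Big(\frac s\tau-m\Big)^r\mathbf 1_{\{v^\circ(s)\in A\}}\,ds,$$
$$\hat K_{m,r}=\frac{\kappa\,\partial}{\omega^2}\,e^{-\omega(t-m\tau)}\frac{(\omega\tau)^r}{r!}\,\mathbf 1_{\{\Lambda<|\xi|\le2\Lambda\}} .$$
The kernels do not depend on the schedule.

On the band, the Fourier transform of $D^-K_{m,r}$ is $-\kappa$ times
$$\omega^{-1}e^{-\omega(t-m\tau)}(\omega\tau)^r/r! .$$
This function is positive, at most $C\Lambda^{-2}$, and unimodal in $|\xi|$. Its superlevel sets are therefore intervals in $|\xi|$. The inverse transform of the indicator of such a set is a difference of two Dirichlet kernels, and has $L^1$ norm $O(\log M)$. Integrating over levels, and using that $K_{m,r}$ has mean zero, we get
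$$\|K_{m,r}\|_\infty\le\|D^-K_{m,r}\|_1\lesssim\Lambda^{-2}. \tag{4.3}$$

**Step 4: compression.** The weight defining $\mu_{m,r}$ has absolute integral at most $C\tau$. After rescaling, apply Lemma 4.1 with $k=O(\log M)$. Use form (b) with $\eta=M^{-1}$, or form (a) with $\eta=M^{-1/2}$. In either case, $\tilde O(M)$ variables give the distribution function of $\mu_{m,r}$ to within $\tilde O(\tau\eta)$.

Let $\tilde\mu_{m,r}$ be the signed measure with the estimated distribution function. Summation by parts and (4.3) give
$$\|K_{m,r}*(\tilde\mu_{m,r}-\mu_{m,r})\|_\infty\lesssim\Lambda^{-4}\eta .$$
Define $\tilde W$ as the sum of $K_{m,r}*\tilde\mu_{m,r}$ over all bands and retained terms. There are $O(\log^3M)$ terms, so $\tilde W$ has the required accuracy.

**Step 5: reusing variables.** For each band and each $r$, use $L+2$ copies of the system of Lemma 4.1 in rotation. A copy records during one window and is frozen during the next $L$. During one further window it is erased by the equation $\dot z=-\rho z$.

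The recording fields are bounded. Hence, as $\rho\to\infty$, the state at the start of every recording window tends to zero, uniformly over schedules. The fields and outputs have Lipschitz constants independent of $\rho$. By Gronwall's inequality, a large finite $\rho$ changes $\tilde W$ by at most $M^{-5}$.

The total dimension is $\tilde O(M)$. With form (a), all equations and outputs are linear in the combined state, which includes $\ell_0$. ∎

### 4.3 The corrected Galerkin closure

*Proof of Theorem 2.2(3).* Let $M$ be a large power of two, and suppose first that $M\le\sqrt n$. To the system of Proposition 4.2, append
$$\dot\ell=\Delta\ell+SB(\ell+\Delta\tilde W),\qquad\ell(0)=Sp(0).$$
For $\psi=\phi$ or $\psi=\phi_{v(t)}$, we estimate $\langle p,\psi\rangle$ by $\langle\ell+\Delta\tilde W,\psi\rangle$. Put $Z=\tilde W-W$ and $e=\ell-Sp$. The error is
$$\langle e,\psi\rangle+\langle Z,\Delta\psi\rangle .$$
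The second term is $\tilde O(M^{-4}\eta)$ by (3.2).

For the first term, note that $\dot e=\Delta e+SBe+SB\Delta Z$ and $e(0)=0$. Fix $t$, and solve $-\dot f=\Delta f+SB^*f$ on $[0,t]$ with $f(t)=S\psi$. Then
$$\langle e(t),\psi\rangle=\int_0^t\langle Z,\Delta B^*f\rangle\,ds .$$
The function $q=D^-f$ has $[q(t)]_1\lesssim1$ and only frequencies $|\xi|\le M$. After time reversal and reflection, Lemma 3.3(b) gives
$$\int_0^t\big(\|q\|_\infty+\|D^+q\|_\infty+\|\Delta q\|_\infty\big)\,ds\lesssim\frac1{2R}\sum_{|\xi|\le M}(1+|\xi|)^{-1}\lesssim1 .$$
Since $B^*f=uq(\cdot+\delta)-dq$, the product rule and (3.3) imply $\int_0^t\|\Delta B^*f\|_1\,ds\lesssim1$. Thus $|\langle e(t),\psi\rangle|\lesssim M^{-4}\eta$.

By (3.5), we have estimated both $EX$ and $E(X-v)^+$ to within $\tilde O(M^{-4}\eta)$, using $\tilde O(M)$ equations. One constant state variable supplies the shift by $n$ in $E[Q]$, so linearity is preserved.

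If $M>\sqrt n$, use instead the forward equations of $X$ killed on leaving $[-r,r]$, with $r=30\log M$. This is the finite state projection of [13]. It is a linear closure of dimension $O(r\sqrt n)=O(M\log M)$. By Lemma 3.1, its error is at most $Ce^{-r/2}\le CM^{-6}$.

For large $N$, choose $M$ of order $N/(\log N)^C$ so that the dimension is at most $N$. The choices $\eta=M^{-1}$ and $\eta=M^{-1/2}$ give the two stated rates. For bounded $N$, a constant output suffices by Lemma 3.1. ∎

## 5 Conclusion and Final Remarks

For the model of Section 2, the best convergence exponent that is uniform in size and schedule is exactly 5. For expansions in prescribed functions and the expected number waiting, it is exactly $9/2$. This does not contradict the estimate of [5], whose right-hand side depends on the size of the queue. It determines how much of that estimate can survive when the dependence is removed, even after changing the basis or the whole method.

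The range $N\le\gamma\sqrt n$ of the lower bounds is also nearly optimal. With $N\ge C\sqrt n$ equations, truncating the state space already gives error $Ce^{-\gamma N/\sqrt n}$.

These are worst-case results. The schedules behind the exponent 5 oscillate rapidly, and a single smooth schedule may be much easier. The constructions count equations only. They may be very stiff, and we make no claim about their practical cost. We leave open whether the logarithmic factors are needed, and where between $9/2$ and $5$ the exponent of linear closures lies when only the mean is required.

## Appendix

### A.1 Proof of Lemma 3.1

Let $f=\cosh$. Since $\delta\le1$, both $|\Delta f|$ and $|D^\pm f|$ are at most $Cf$. At lattice points $x>0$, we have $D^-f\ge0$ and $x+\kappa(x-v)^+\ge-1$. At lattice points $x\le0$, we have $D^-f\le0$ and $x+\kappa(x-v)^+\le\beta$.

The generator applied to $f$ is therefore at most $Cf$. By localization and Fatou's lemma, $e^{-Ct}\cosh X(t)$ is a supermartingale. The Poisson generating function gives $E\cosh X(0)\le C$. This proves the first claim, and the maximal inequality proves the second. ∎

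### A.2 Proof of Lemma 3.2

Use $qD^-q=\frac12D^-(q^2)+\frac\delta2(D^-q)^2$ and sum by parts:
$$\langle q,(\Delta+B)q\rangle=-\|D^-q\|_2^2-\frac\delta2\langle u+d,(D^-q)^2\rangle+\frac12\langle D^+d,q^2\rangle\le-\frac34\|D^-q\|_2^2+C\|q\|_2^2 .$$
The same quadratic form arises from $B^*$, and $\Pi$ disappears when tested against $q=\Pi q$. The sources contribute at most $\|\psi_1\|_2\|D^-q\|_2+\|\psi_2\|_2\|q\|_2$. Young's and Gronwall's inequalities finish the proof. ∎

### A.3 Proof of Lemma 3.3

In both cases $\|q(0)\|_2\lesssim1$, so Lemma 3.2 gives $|\hat q(t,\xi)|\lesssim1$. We use
$$\hat q(t,\xi)=e^{-\omega t}\hat q(0,\xi)+\int_0^te^{-\omega(t-s)}\,\widehat{\Pi Bq}(s,\xi)\,ds .$$

Let $r$ be $1$ or $\infty$. Suppose that $\|\hat q(\cdot,\xi)\|_{L^r(0,T)}\lesssim(1+|\xi|)^{-k}$ for all $\xi$, where $k\in\{0,1,2\}$. The bound on $[d]_2$ is uniform in time, so (3.1) and Minkowski's inequality give
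$$\|\widehat{\Pi Bq}(\cdot,\xi)\|_{L^r}\lesssim(1+|\xi|)^{1-k}.$$
Since $\int_0^Te^{-\omega t}dt\le C(1+|\xi|)^{-2}$, the integral term has $L^r$ norm $\tilde O((1+|\xi|)^{-k-1})$.

The initial term has $L^r$ norm $\tilde O((1+|\xi|)^{-3})$, with $r=\infty$ in case (a) and $r=1$ in case (b). Three iterations from $k=0$ prove (a) and the first claim of (b).

For the last claim, take $r=\infty$. One iteration gives $\sup_t[q]_1\lesssim1$. A second bounds the integral term by $\tilde O((1+|\xi|)^{-2})$. At $t=T/2$, the initial term obeys the same bound. ∎

### A.4 Proof of Lemma 3.4

Let $q$ be the density, or the gradient after time reversal and reflection. Its equation can be written as
$$\dot q=\mathcal Gq+(D^+d)\,q,\qquad\mathcal G=\Delta-uD^-+d(\cdot+\delta)D^+ .$$
The operator $\mathcal G$ is a birth-death generator on the circle. The Feynman-Kac formula gives
$$q(t,x)=E_x[\Omega\,q(0,Y_t)],$$
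where $Y$ has generator $\mathcal G_{t-s}$ at time $s$. The weight satisfies $C^{-1}\le\Omega\le C$, because $|D^+d|\le C$.

In both cases $|q(0,\cdot)|\le C$. For the density this follows from (3.4), and for the gradient it follows from the definition of $\phi$. This proves the upper bound.

On $|x|\le R/2$, (3.3) gives $\mathcal G(1+x^2)\le C(1+x^2)$. Hence, for $|x|\le1$ and $2\le r\le R/2-1$,
$$P_x\big(\sup_{s\le t}|Y_s|\ge r\big)\le C/r^2 .$$

For the gradient, $q(0,\cdot)=1$ on $[-r,r]$. Therefore $q(t,x)\ge C^{-1}(1-C/r^2)-C/r^2\ge\gamma$ for a large fixed $r$.

For the density, $q(0,\cdot)\ge0$ everywhere. By Stirling's formula, $q(0,\cdot)\ge\gamma$ on $[-r,r]$ once $n\ge M^2$ is large. The same representation then gives $q(t,x)\ge\gamma$. ∎
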